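# The mildly inertial subgradient extragradient method beyond summable inertia: gradient mappings and an exact square-summability condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified mildly inertial subgradient extragradient method of Akutsah et al. seeks a common solution of a pseudomonotone equilibrium problem and a fixed point problem in a real Hilbert space. Its two inertial terms pass through nonexpansive mappings $T_m$, and its known convergence theorem requires summable inertial parameters. We keep the Lipschitz-type and semicontinuity hypotheses, and take Mann parameters that stay away from 1 and have a divergent sum. We prove that the method converges weakly for all problems and all choices of $T_m$ if and only if the inertial parameters are square summable. For a fixed, sequentially weakly continuous nonexpansive mapping $T$, one small constant inertial step gives weak convergence on all problems if and only if $T$ is a gradient. Two small constant steps are admissible when $T$ is linear and self-adjoint, but can fail for a smooth gradient mapping in the plane.

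**Keywords:** subgradient extragradient; mildly inertial; equilibrium problem; fixed point problem; gradient mapping

**Mathematics Subject Classification:** 47H09, 47J25, 65K15, 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $g$ be a bifunction that vanishes on the diagonal. The equilibrium problem (EP) of Muu and Oettli [15] and Blum and Oettli [4] asks for $x^*\in C$ such that
$$g(x^*,y)\ge 0,\quad\forall y\in C. \tag{1.1}$$
We write $EP(g)$ for its solution set. Variational inequalities, saddle point problems and Nash games all have this form. A further constraint can often be described by the fixed point set $F(S)$ of a mapping $S$, and one then looks for a point of $\Omega=EP(g)\cap F(S)$.

In [18], Quoc et al. treated pseudomonotone EPs by the extragradient method. Following Censor et al. [6], Hieu [10] replaced the feasible set of the second subproblem by a half-space. Yang and Liu [22] gave a version that needs no knowledge of the Lipschitz-type constants.

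Inertial methods, which go back to Polyak [17] and Alvarez and Attouch [2], add a multiple of $x_m-x_{m-1}$ to the current point. This multiple need not tend to zero. See [8] for a unified analysis of fixed point iterations and [11, 16] for EPs. Building on the mildly inertial scheme of Ceng et al. [5], Akutsah et al. [1] used the more general extrapolation
$$w_m=x_m+\gamma_m(T_mx_m-T_mx_{m-1}),\qquad z_m=w_m+\theta_m(T_mw_m-T_mx_{m-1}), \tag{1.2}$$
where the $T_m$ are arbitrary nonexpansive mappings. It is followed by a subgradient extragradient step and a Mann step with parameter $\beta_m$. Their Theorem 4.1 asserts weak convergence when $\sum(\gamma_m+\theta_m)<\infty$.

The displacement in (1.2) can point in any direction, so the results on ordinary inertia do not apply to it. The weak convergence theorem of [8] allows arbitrary perturbations if they are summable. Sadeghi et al. [19] allow nonsummable deviations, but compensate for them in the update. Differences of nonlinear mappings also occur in [3, 12, 14], where the mapping is tied to the problem or to the kernel of the backward step. This leaves the following question.

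*How large may the parameters in (1.2) be, and which mappings allow inertia that does not vanish?*

We give the following answers, under the hypotheses of [1] on the problem (Condition A below) and for $\limsup\beta_m<1$.

1. Weak convergence holds for all problems and all nonexpansive $T_m$ if and only if $\sum(\gamma_m^2+\theta_m^2)<\infty$ and $\sum\beta_m=\infty$ (Corollary 5.2). No monotonicity of these sequences is assumed.
2. Let $\sum\beta_m=\infty$, and let $T_m=T$ be sequentially weakly continuous. One small constant inertial step gives weak convergence for all problems if and only if $T$ is the gradient of a function, convex or not (Corollary 5.1). Without weak continuity, the same characterization holds for boundedness together with a weak cluster point in $\Omega$.
3. If $\sum\beta_m=\infty$, two small constant inertial steps are admissible for linear self-adjoint $T$ (Corollary 4.1). They can fail for a nonlinear gradient, however small they are (Theorem 5.1).

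All the positive statements follow from Theorem 4.1. Several ingredients come from earlier work. Han and He [9] showed that square-summable relative errors suffice for the proximal point algorithm, and we adapt their way of absorbing the error. We combine it with the three-point identity of Chen and Teboulle [7] and the inertial energy estimates of [2, 8]. Solodov and Svaiter [20] used a rotation to show that constant relative errors can destroy convergence, and our counterexamples are also built on rotations. To our knowledge, the gradient characterization and the necessity of square summability for (1.2) are new.

Section 2 collects the tools, and Section 3 states the algorithm and the assumptions. Section 4 contains the convergence proof, Section 5 the counterexamples, and Section 6 some closing remarks.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_C$ for the metric projection, $N_C$ for the normal cone, and $\operatorname{Lip}(G)$ for the least Lipschitz constant of $G$. For $x,y\in H$ and $t\in[0,1]$,
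$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.1}$$

**Definition 2.1.** A bifunction $g:H\times H\to\mathbb R$ is

(a) *pseudomonotone on $C$* if $g(x,y)\ge0$ implies $g(y,x)\le0$ for $x,y\in C$;

(b) *of Lipschitz type* if there is $L>0$ such that
$$g(x,z)-g(x,y)-g(y,z)\le L(\|x-y\|^2+\|y-z\|^2),\quad\forall x,y,z\in H.$$

**Definition 2.2.** A mapping $G:H\to H$ is a *gradient* if $G=\nabla\psi$ for a Fréchet differentiable function $\psi:H\to\mathbb R$, which need not be convex. We then put
$$D_\psi(q,x)=\psi(q)-\psi(x)-\langle Gx,q-x\rangle.$$

**Lemma 2.1.** *If $G=\nabla\psi$ is Lipschitz, then for all $q,x,x'\in H$,*
$$2|D_\psi(q,x)|\le \operatorname{Lip}(G)\|q-x\|^2, \tag{2.2}$$
$$\langle Gx-Gx',x-q\rangle=D_\psi(q,x)-D_\psi(q,x')+D_\psi(x,x'). \tag{2.3}$$

Inequality (2.2) follows by integration along a segment. Formula (2.3) is the three-point identity of [7], and follows by expansion.

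**Lemma 2.2** (cf. [21]). *Let $E_m,a_m,b_m\ge0$ satisfy $E_{m+1}\le(1+a_m)E_m-b_m$ and $\sum a_m<\infty$. Then $\{E_m\}$ converges and $\sum b_m<\infty$.*

**Lemma 2.3.** *If a Lipschitz mapping $T:H\to H$ is not a gradient, then $\oint\langle Tx,dx\rangle<0$ along some oriented circle in $H$.*

*Proof.* Otherwise, by reversing orientations, we see that the circulation vanishes along every circle. Fix an affine plane. The tangential component of $T$ is a planar Lipschitz field with zero circulation along all circles, and so are its mollifications. By Green's theorem the mollifications are curl free. Passing to the limit, $T$ has zero circulation along every triangle. Hence $\psi(x)=\int_0^1\langle T(tx),x\rangle dt$ satisfies
$$\psi(x+h)-\psi(x)=\int_0^1\langle T(x+th),h\rangle dt=\langle Tx,h\rangle+O(\|h\|^2).$$
Thus $T=\nabla\psi$, a contradiction. □

We also use the demiclosedness principle: if $S$ is nonexpansive, $u_k\rightharpoonup p$ and $Su_k-u_k\to0$, then $Sp=p$.

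## 3. The algorithm

**Assumption 3.1.**

**Condition A.** The set $C\subset H$ is nonempty, closed and convex, and:

1. $g:H\times H\to\mathbb R$ vanishes on the diagonal, is pseudomonotone on $C$ and is of Lipschitz type;
2. $g(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for each $y\in C$;
3. $g(x,\cdot)$ is convex and lower semicontinuous for each $x\in H$;
4. $S$ and all $T_m$ are nonexpansive mappings of $H$ into itself;
5. $\Omega=EP(g)\cap F(S)\neq\emptyset$.

**Condition B.** $\{\beta_m\}\subset(0,1)$, $\bar\beta:=\limsup\beta_m<1$ and $\sum\beta_m=\infty$.

**Algorithm 3.1** ([1]).

**Step 0.** Choose $x_0,x_1\in H$, $\tau_1>0$, $\nu\in(0,1)$ and $\gamma_m,\theta_m\ge0$.

**Step 1.** For $m\ge1$, compute $w_m$ and $z_m$ by (1.2), and then
$$y_m=\operatorname*{argmin}_{u\in C}\{\tau_mg(z_m,u)+\tfrac12\|u-z_m\|^2\}.$$

**Step 2.** Choose $\xi_m\in\partial g(z_m,\cdot)(y_m)$ with $z_m-\tau_m\xi_m-y_m\in N_C(y_m)$. Put
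$$C_m=\{v\in H:\langle z_m-\tau_m\xi_m-y_m,v-y_m\rangle\le0\},$$
$$u_m=\operatorname*{argmin}_{u\in C_m}\{\tau_mg(y_m,u)+\tfrac12\|u-z_m\|^2\},\qquad x_{m+1}=(1-\beta_m)u_m+\beta_mSu_m.$$
With $R_m=\|z_m-y_m\|^2+\|u_m-y_m\|^2$ and $\Delta_m=g(z_m,u_m)-g(z_m,y_m)-g(y_m,u_m)$, set
$$\tau_{m+1}=\begin{cases}\min\{\tau_m,\ \nu R_m/(2\Delta_m)\},&\Delta_m>0,\\ \tau_m,&\text{otherwise.}\end{cases} \tag{3.1}$$

**Remark 3.1.** The vector $\xi_m$ exists by the optimality condition for $y_m$. Our $\nu$ is the number $\mu/(2\lambda)$ of [1]. We have corrected a misprint in the quadratic term defining $u_m$. We have also omitted the stopping test $y_m=z_m$, which does not certify that $z_m\in F(S)$. Since $z_m$ and $u_m$ can leave $C$, we define $g$ and $S$ on the whole space. A nonexpansive self-mapping $S$ of $C$ is covered by using $SP_C$.

The statement in [1] assumes only $\beta_m\in(0,1)$, but its proof needs $\liminf\beta_m(1-\beta_m)>0$. Corollary 5.2 shows that some restriction is unavoidable. Condition B is weaker than the one that proof needs, and it covers the choice $\beta_m=1/(5m)$ used in the experiments of [1].

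Write $d_m=x_m-x_{m-1}$. By (1.2),
$$z_m-x_m=(\gamma_m+\theta_m)(T_mx_m-T_mx_{m-1})+\theta_m(T_mw_m-T_mx_m), \tag{3.2}$$
and the last term has norm at most $\gamma_m\theta_m\|d_m\|$. Define
$$\sigma_0=\Big(\frac2{1-\nu}+\frac{\bar\beta}{1-\bar\beta}\Big)^{-1},\qquad \kappa^*=\frac{2\sigma_0}{1+2\sigma_0+\sqrt{1+8\sigma_0}}.$$
Thus $\kappa^*$ is the root in $(0,1)$ of $\kappa(1+\kappa)=\sigma_0(1-\kappa)^2$. Our hypothesis on the inertia splits it into a gradient part, which need not vanish, and a square-summable remainder.

**Assumption 3.2. Condition C.** There are Lipschitz gradients $G_m=\nabla\psi_m$ with $G_m0=0$, and numbers $\epsilon_m\ge0$, such that:

1. $\|z_m-x_m-(G_mx_m-G_mx_{m-1})\|\le\epsilon_m\|d_m\|$ and $\sum\epsilon_m^2<\infty$;
2. $\eta_m:=\operatorname{Lip}(G_{m+1}-G_m)$ is summable and $\lim\operatorname{Lip}(G_m)<\kappa^*$.

Under this condition, $G_m$ converges uniformly on bounded sets to a mapping $G$ with $\operatorname{Lip}(G)=\lim\operatorname{Lip}(G_m)$. Corollary 4.1 lists cases in which Condition C can be checked before running the method.

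## 4. Convergence analysis

**Lemma 4.1.** *Under Condition A, $\{\tau_m\}$ decreases to a positive limit, so $\nu_m:=\nu\tau_m/\tau_{m+1}\to\nu$. Moreover,*
$$\|u_m-v\|^2\le\|z_m-v\|^2-(1-\nu_m)R_m+2\tau_mg(y_m,v),\quad\forall v\in C. \tag{4.1}$$

*Proof.* Since $\Delta_m\le LR_m$, rule (3.1) gives $\tau_m\ge\min\{\tau_1,\nu/(2L)\}$. It also gives $2\tau_m\Delta_m\le\nu_mR_m$.

As $C\subset C_m$, the optimality of $u_m$ yields
$$\tau_m(g(y_m,v)-g(y_m,u_m))\ge\langle z_m-u_m,v-u_m\rangle.$$
As $u_m\in C_m$, we have
$$\tau_m(g(z_m,u_m)-g(z_m,y_m))\ge\tau_m\langle\xi_m,u_m-y_m\rangle\ge\langle z_m-y_m,u_m-y_m\rangle.$$
Adding these inequalities and expanding the inner products, we obtain
$$2\tau_mg(y_m,v)+2\tau_m\Delta_m\ge\|u_m-v\|^2-\|z_m-v\|^2+R_m.$$
This proves (4.1). □

**Theorem 4.1.** *Let $\{x_m\}$ be generated by Algorithm 3.1 under Conditions A, B and C, and put $r_m=\|Su_m-u_m\|$.*

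*(i) The sequence $\{x_m\}$ is bounded, and $\sum(\|d_m\|^2+R_m+\beta_mr_m^2)<\infty$.*

*(ii) All its weak cluster points lie in $EP(g)$, and at least one lies in $\Omega$. If $\liminf\beta_m>0$, all lie in $\Omega$.*

*(iii) If $G$ is sequentially weakly continuous, in particular if $G=0$, then $\{x_m\}$ converges weakly to a point of $\Omega$.*

*Proof.* Choose $\kappa\in(\operatorname{Lip}(G),\kappa^*)$, and then $\sigma\in(0,\sigma_0)$ such that
$$2c:=\sigma(1-\kappa)^2-\kappa(1+\kappa)>0.$$
We consider only $m$ so large that
$$\operatorname{Lip}(G_m)+\epsilon_m\le\kappa,\qquad\nu_m<1,\qquad\frac2{1-\nu_m}+\frac{\beta_m}{1-\beta_m}\le\frac1\sigma.$$
In particular, $\|z_m-x_m\|\le\kappa\|d_m\|$.

*Step 1: a corrected distance.* Write $D_m=D_{\psi_m}$. For $q\in H$, define
$$V_m(q)=\|x_m-q\|^2-2D_m(q,x_{m-1}).$$
Expanding $\|z_m-q\|^2$ around $x_m$, and using Condition C and Lemma 2.1, we get
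$$\|z_m-q\|^2\le V_m(q)+2D_m(q,x_m)+\kappa(1+\kappa)\|d_m\|^2+2\epsilon_m\|d_m\|\|x_m-q\|.$$
By (2.2) applied to $\psi_{m+1}-\psi_m$, we also have $2D_m(q,x_m)-2D_{m+1}(q,x_m)\le\eta_m\|x_m-q\|^2$. Therefore
$$V_{m+1}(q)-V_m(q)\le\|x_{m+1}-q\|^2-\|z_m-q\|^2+\rho_m(q), \tag{4.2}$$
where
$$\rho_m(q)=\kappa(1+\kappa)\|d_m\|^2+2\epsilon_m\|d_m\|\|x_m-q\|+\eta_m\|x_m-q\|^2.$$

*Step 2: proof of (i).* Let $p\in\Omega$. Pseudomonotonicity gives $g(y_m,p)\le0$. Hence (2.1) and (4.1) imply
$$\|x_{m+1}-p\|^2-\|z_m-p\|^2\le-W_m,\qquad W_m:=(1-\nu_m)R_m+\beta_m(1-\beta_m)r_m^2. \tag{4.3}$$
By the Cauchy–Schwarz inequality,
$$\|x_{m+1}-z_m\|^2\le(\|z_m-y_m\|+\|y_m-u_m\|+\beta_mr_m)^2\le W_m/\sigma.$$
Since $\|d_{m+1}\|\le\|x_{m+1}-z_m\|+\kappa\|d_m\|$, convexity of the square gives
$$\|d_{m+1}\|^2\le\frac{W_m}{\sigma(1-\kappa)}+\kappa\|d_m\|^2. \tag{4.4}$$
Put $E_m=V_m(p)+\sigma(1-\kappa)\|d_m\|^2$. From (4.2)–(4.4) and Young's inequality,
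$$E_{m+1}-E_m\le-\sigma(1-\kappa)^2\|d_m\|^2+\rho_m(p)\le-c\|d_m\|^2+\Big(\frac{\epsilon_m^2}{c}+\eta_m\Big)\|x_m-p\|^2. \tag{4.5}$$
On the other hand,
$$2D_m(p,x_{m-1})\le\kappa\|x_{m-1}-p\|^2\le\frac{1+\kappa}2\|x_m-p\|^2+\frac{\kappa(1+\kappa)}{1-\kappa}\|d_m\|^2.$$
As $c>0$, it follows that $E_m\ge\frac{1-\kappa}2\|x_m-p\|^2$. So Lemma 2.2 applies to (4.5). We conclude that $\{x_m\}$ is bounded, that $\sum\|d_m\|^2<\infty$, and that
$$\lim_{m\to\infty}V_m(p)\ \text{ exists for every }p\in\Omega. \tag{4.6}$$
Consequently $\sum\rho_m(q)<\infty$ for every $q\in H$. Summing (4.2) with $q=p$ and using (4.3) gives $\sum W_m<\infty$. This proves (i).

*Step 3: proof of (ii).* By (i), the differences between $x_m,z_m,y_m,u_m$ tend to zero. Suppose that $x_{n_k}\rightharpoonup q$. Then $y_{n_k}\rightharpoonup q$, so $q\in C$. For $v\in C$, (4.1) gives $\liminf g(y_m,v)\ge0$, and Condition A(2) yields $g(q,v)\ge0$. Thus $q\in EP(g)$.

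Since $\sum\beta_m=\infty$, (i) gives $\liminf r_m=0$. If $\liminf\beta_m>0$, it gives $r_m\to0$. The demiclosedness principle completes the proof of (ii).

*Step 4: proof of (iii).* For $p,q\in H$, put $f_m=V_m(q)-V_m(p)$. Then
$$f_m=\|q\|^2-\|p\|^2-2(\psi_m(q)-\psi_m(p))-2\langle x_m-G_mx_{m-1},q-p\rangle.$$
The difference $\psi_m(q)-\psi_m(p)$ converges, being a line integral of $G_m$. Also $G_mx_{m-1}-Gx_m\to0$. Hence, whenever $x_{m_k}\rightharpoonup p$ and $x_{n_k}\rightharpoonup q$, weak continuity of $G$ gives
$$\lim_{k\to\infty}(f_{m_k}-f_{n_k})=2\langle(q-Gq)-(p-Gp),q-p\rangle\ge2(1-\kappa)\|q-p\|^2. \tag{4.7}$$

Let $x_{n_k}\rightharpoonup q$. We show that $q\in\Omega$. Put
$$t_k=\frac1k+\Big(\sum_{m\ge n_k}\beta_mr_m^2\Big)^{1/2},$$
so that $t_k\to0$. Let $m_k$ be the first index $m\ge n_k$ with $r_m\le t_k$. It exists because $\liminf r_m=0$. Its minimality gives
$$\sum_{n_k\le m<m_k}\beta_mr_m\le\frac1{t_k}\sum_{m\ge n_k}\beta_mr_m^2\le t_k.$$
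After passing to a subsequence, $x_{m_k}\rightharpoonup p$. By Step 3 and demiclosedness, $p\in\Omega$.

Since $q\in EP(g)$, (4.1) gives $\|u_m-q\|\le\|z_m-q\|$. By boundedness, there is therefore $M>0$ with
$$\|x_{m+1}-q\|^2-\|z_m-q\|^2\le M\|x_{m+1}-u_m\|=M\beta_mr_m.$$
Summing (4.2), we obtain
$$V_{m_k}(q)-V_{n_k}(q)\le Mt_k+\sum_{m\ge n_k}\rho_m(q)\to0.$$
Together with (4.6), this gives $\limsup(f_{m_k}-f_{n_k})\le0$. By (4.7), $q=p\in\Omega$.

Finally, let $p$ and $q$ be any two weak cluster points. Both lie in $\Omega$, so $\{f_m\}$ converges by (4.6). Then (4.7) forces $p=q$. □

**Corollary 4.1.** *Assume Conditions A and B. Then $\{x_m\}$ converges weakly to a point of $\Omega$ in each of the following cases.*

*(a) The $T_m$ are arbitrary, and $\sum(\gamma_m^2+\theta_m^2)<\infty$.*

*(b) $T_m=T$ is a gradient, $\sum\gamma_m^2\theta_m^2<\infty$, and $\{\gamma_m+\theta_m\}$ has bounded variation and limit $\delta<\kappa^*$. In addition, either $\delta=0$ or $T$ is sequentially weakly continuous.*

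*(c) $T_m=T$ is linear and self-adjoint, $\{\gamma_m\}$ and $\{\theta_m\}$ have bounded variation, and $\lim(\gamma_m+\theta_m+\gamma_m\theta_m)<\kappa^*$.*

*Without the additional requirement in (b), parts (i) and (ii) of Theorem 4.1 still hold.*

*Proof.* We verify Condition C by means of (3.2).

- In (a), take $G_m=0$ and $\epsilon_m=\gamma_m+\theta_m+\gamma_m\theta_m$.
- In (b), take $G_m=(\gamma_m+\theta_m)(T-T0)$ and $\epsilon_m=\gamma_m\theta_m$.
- In (c), take $G_m=(\gamma_m+\theta_m)T+\gamma_m\theta_mT^2$ and $\epsilon_m=0$. Bounded self-adjoint operators are weakly continuous gradients. □

**Remark 4.1.** Case (a) contains [1, Theorem 4.1], read as in Remark 3.1, and allows for instance $\gamma_m=\theta_m=m^{-2/3}$. Case (b) applies to every metric projection and every proximal mapping of a convex function, for instance with $\gamma_m=\theta_m=m^{-1/3}$. In finite dimensions it also allows $\gamma_m=\gamma<\kappa^*$ and $\theta_m=m^{-2/3}$.

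The inequality $\kappa(1+\kappa)<\sigma_0(1-\kappa)^2$ is the condition of [8, Section 3.1] for ordinary constant inertia with relaxation parameter $1/(1+\sigma_0)$. Thus replacing the identity by a nonlinear gradient does not reduce this range. As $\nu,\bar\beta\to0$, we have $\kappa^*\to\sqrt5-2$.

## 5. Counterexamples and sharpness

In Theorems 5.1 and 5.2, the parameters $\nu$, $\tau_1$ and $\beta_m$ are arbitrary. The examples are variational inequalities of the form
$$g(x,y)=\tau_1^{-1}\langle Bx,y-x\rangle,\qquad\operatorname{Lip}(B)\le\nu,\qquad S=I. \tag{5.1}$$
Such a bifunction is of Lipschitz type with $L=\nu/(2\tau_1)$. Hence $\tau_m=\tau_1$ for all $m$, and
$$y_m=P_C(z_m-Bz_m),\qquad x_{m+1}=P_{C_m}(z_m-By_m). \tag{5.2}$$

### 5.1. Constant inertia

Let $T_m=T$, $\gamma_m=\gamma$ and $\theta_m=\theta$. We say that $(T,\gamma,\theta)$ *fails* if there are starting points and a problem (5.1) satisfying Condition A such that:

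- $B$ is affine and monotone, $C$ is a two-dimensional affine plane, and $\Omega=\{p\}$;
- $x_m\in C$ for all $m$, and $\inf_m\|x_m-p\|>0$.

In this case $\{x_m\}$ has no weak cluster point in $\Omega$.

**Theorem 5.1.** *(a) If a nonexpansive mapping $T:H\to H$ is not a gradient, then there is $\delta_0>0$ such that $(T,\gamma,\theta)$ fails whenever $\gamma,\theta\ge0$ and $0<\gamma+\theta\le\delta_0$.*

*(b) Let $H=\mathbb R^2$ and $T=\nabla\psi$, where $\psi(a,b)=\frac14(a^2+b^2+ab+\cos a)$. Then $\psi$ is convex, $T$ is nonexpansive, and there is $\delta_0>0$ such that $(T,\gamma,\theta)$ fails whenever $\gamma,\theta>0$ and $\gamma+\theta\le\delta_0$.*

*Proof.* In (a), take the circle given by Lemma 2.3. In (b), take the counterclockwise unit circle. After a translation, the circle has center $0$ and radius $R$. Let $C$ be its plane, identified with $\mathbb C$ so that the circle is counterclockwise, and let $P=P_C$.

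Put $\delta=\gamma+\theta$. Take $s=\delta^2$ in (a) and $s=\delta\gamma\theta$ in (b). Throughout, $\delta$ is small, so $0<s\le\delta^2\le\nu$. Constants in $O(\cdot)$ depend only on $T$ and the circle.

Let $B=-isP$ and $x_0=x_1=R$. Since $B$ is linear and skew, $g$ is bilinear, Condition A holds, and $\Omega=\{0\}$. In (5.2) we have $y_m=(1+is)Pz_m$ and $C_m=\{v:\langle z_m-Pz_m,v\rangle\le0\}$. Therefore
$$x_{m+1}=(1+is-s^2)Pz_m. \tag{5.3}$$

*Step 1: one revolution.* By (3.2), $\|z_m-x_m\|\le2\delta|d_m|$. If $|d_m|\le2s|x_m|$, then (5.3) gives
$$d_{m+1}=x_m(is+O(\delta s)), \tag{5.4}$$
and hence $|d_{m+1}|\le2s|x_{m+1}|$. Since $d_1=0$, these relations hold for all $m\ge1$. With $N=\lceil2\pi/s\rceil$, it follows that
$$x_{n+k}=e^{iks}x_n(1+O(\delta)),\quad 0\le k\le N. \tag{5.5}$$
If $|x_n|\le2R$ and $n\le m<n+N$, then (3.2) and (5.3) also give
$$|x_{m+1}|^2-|x_m|^2=2\delta\langle x_m,Tx_m-Tx_{m-1}\rangle+2\theta\langle x_m,Tw_m-Tx_m\rangle+O(s^2). \tag{5.6}$$

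*Step 2: a barrier.* It suffices to find $\rho\in(0,R)$, independent of $\gamma$ and $\theta$, and numbers $E_m=|x_m|^2(1+O(\delta))$ such that, for small $\delta$,
$$R-\rho\le|x_n|\le R+\rho\ \Longrightarrow\ E_{n+N}\ge E_n. \tag{5.7}$$
Indeed, suppose that $E_n\ge E_1$. Then $|x_n|\ge R(1-O(\delta))\ge R-\rho$. If $|x_n|\le R+\rho$, then $E_{n+N}\ge E_1$ by (5.7). Otherwise (5.5) gives $E_{n+N}\ge(1-O(\delta))(R+\rho)^2\ge E_1$. By induction, $E_{1+kN}\ge E_1$ for all $k$. Now (5.5) yields $|x_m|\ge R/2$ for all $m$.

*Step 3: proof of (a).* Let
$$\Gamma(r)=\int_0^{2\pi}\langle T(re^{it}),ire^{it}\rangle dt.$$
Since $\Gamma$ is continuous and $\Gamma(R)<0$, we can choose $\rho$ so that $\Gamma<0$ on $[R-\rho,R+\rho]$. Let $|x_n|$ lie in this interval. Summation by parts gives
$$\sum_{m=n}^{n+N-1}\langle x_m,Tx_m-Tx_{m-1}\rangle=\langle x_{n+N},Tx_{n+N-1}\rangle-\langle x_n,Tx_{n-1}\rangle-\sum_{m=n}^{n+N-1}\langle d_{m+1},Tx_m\rangle.$$
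By (5.4) and (5.5), the two boundary terms differ by $O(\delta)$. Up to $O(\delta)$, the last sum is a Riemann sum of mesh $s$ for $\Gamma(|x_n|)$, whose integrand is Lipschitz. The last two terms of (5.6) are $O(\delta^2s)$. Hence
$$|x_{n+N}|^2-|x_n|^2=-2\delta\,\Gamma(|x_n|)+O(\delta^2)>0.$$
So (5.7) holds with $E_m=|x_m|^2$.

*Step 4: proof of (b).* The Hessian of $\psi$ is
$$Q(a,b)=\frac14\begin{pmatrix}2-\cos a&1\\1&2\end{pmatrix}.$$
Its eigenvalues lie in $[0,1]$, so $\psi$ is convex and $T$ is nonexpansive. Take $E_m=|x_m|^2-2\delta D_\psi(0,x_{m-1})$. Let $|x_n|\le2$ and $n\le m<n+N$. Taylor's formula gives $Tw_m-Tx_m=\gamma Q(x_m)^2d_m+O(s^2)$. By Lemma 2.1 and (5.6),
$$E_{m+1}-E_m=2\gamma\theta\langle x_m,Q(x_m)^2d_m\rangle+O(s^2).$$
Here $d_m=isx_m+O(\delta s)$ for $m\ge2$. The exceptional index $m=1$ changes the sum over $m$ by $O(\gamma\theta s)$. Summing as in Step 3, and using $Ns^2=O(\delta\gamma\theta)$, we obtain
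$$E_{n+N}-E_n=2\gamma\theta\big(K(|x_n|)+O(\delta)\big),\qquad K(r)=\oint_{|x|=r}\langle x,Q(x)^2dx\rangle.$$
A direct computation gives
$$16\langle x,Q^2dx\rangle=a\big((2-\cos a)^2+1\big)da+5b\,db+(4-\cos a)\,d(ab).$$
Discarding the exact differentials and integrating by parts, we find
$$K(r)=-\frac{r^2}{16}\int_0^{2\pi}\cos(r\cos t)\cos2t\,dt=\frac{r^3}{16}\int_0^{2\pi}\sin^2t\,\cos t\,\sin(r\cos t)\,dt.$$
This is positive for $0<r\le\pi$. Hence (5.7) holds with $R=1$ and $\rho=1/2$. □

**Corollary 5.1.** *Fix $\nu$, $\tau_1$ and a sequence $\{\beta_m\}$ satisfying Condition B. Let $T:H\to H$ be nonexpansive, and take $T_m=T$, $\gamma_m=\gamma$ and $\theta_m=0$. Call $\gamma$ admissible if, for all problems in $H$ satisfying Condition A and all starting points, $\{x_m\}$ is bounded and has a weak cluster point in $\Omega$. The following are equivalent:*

*(i) $T$ is a gradient;*

*(ii) every $\gamma\in(0,\kappa^*)$ is admissible;*

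*(iii) there are arbitrarily small admissible $\gamma>0$.*

*If $T$ is sequentially weakly continuous, in particular if $T$ is affine or $\dim H<\infty$, the equivalence also holds with admissibility defined by weak convergence to a point of $\Omega$.*

*Proof.* Corollary 4.1(b) gives (i)⇒(ii), and (ii)⇒(iii) is clear. Theorem 5.1(a) gives (iii)⇒(i). □

### 5.2. Parameters that are not square summable

**Theorem 5.2.** *Let $\gamma_m,\theta_m\ge0$ and $\sum(\gamma_m^2+\theta_m^2)=\infty$. Then there are a separable Hilbert space, a problem (5.1), linear nonexpansive mappings $T_m$ of rank at most two, and starting points, such that Condition A holds and $\|x_m\|\to\infty$.*

*Proof.* We prescribe an outward spiral, and then construct data that generate it. The spiral uses many frequencies in order to keep its turns apart.

*Step 1: the spiral.* Choose numbers $c_m$ such that
$$c_1=0,\qquad 0\le c_m\le b_m:=\min\{1,\gamma_m+\theta_m\},\qquad c_m\to0,\qquad\sum c_m^2=\infty.$$
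By the Abel–Dini theorem, $c_m^2=b_m^2/(1+\sum_{j\le m}b_j^2)$ for $m\ge2$ will do. Put $h=\nu/100$ and $\varrho=1/(1+h)$, and define $s_m>0$ by
$$s_m^2=\varepsilon^2\sum_{j\ge1}\varrho^{|m-j|}c_j^2.$$
Here $\varepsilon>0$ is sufficiently small in terms of $h$, and constants in $O(\cdot)$ depend only on $h$. We have $s_m=O(\varepsilon)$, $s_m\to0$, and
$$\varepsilon c_m\le s_m\le h,\qquad|s_{m+1}-s_m|\le h\min\{s_m,s_{m+1}\}. \tag{5.8}$$

Define complex functions $M_m,f_m,k_j$ of $\alpha\in[0,1]$ by
$$M_m=1+i\alpha s_{m+1}(1+i\alpha s_m),\qquad\log M_m=i\alpha s_{m+1}+s_m^2(1-f_m),$$
$$k_j=\varepsilon^2c_j^2\sum_{m\ge1}\varrho^{|m-j|}f_m,$$
using the principal logarithm. Uniformly in $\alpha$, we have $f_m=O(1)$ and $k_j=O(\varepsilon c_js_j)=O(s_j^2)$. Set
$$x_0=x_1=1,\qquad z_m=e^{k_m}x_m,\qquad y_m=(1+i\alpha s_m)z_m,\qquad x_{m+1}=M_mz_m. \tag{5.9}$$
Let
$$\ell_n=\exp\Big(\sum_{m<n}s_m^2\Big),\qquad t_n=\sum_{m<n}s_{m+1},\qquad v_n=\ell_ne^{i\alpha t_n}.$$
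By (5.8), $\ell_n\to\infty$. Moreover $z_n=v_ne^{\zeta_n}$, where
$$\zeta_n=\sum_{j\le n}k_j-\sum_{m<n}s_m^2f_m=\varepsilon^2\Big(\sum_{j\le n\le m}-\sum_{m<n<j}\Big)c_j^2\varrho^{|m-j|}f_m.$$
In both double sums $|m-j|=|m-n|+|n-j|$, so $\zeta_n=O(s_n^2)$. Thus $x_n$ and $z_n$ both have the form $v_n(1+O(s_n^2))$. For $n\ge2$ it follows that
$$d_n=v_n(i\alpha s_n+O(s_n^2)),\qquad z_n-x_n=v_nO(\varepsilon c_ns_n), \tag{5.10}$$
and $y_{n-1}=v_n(1+i\alpha(s_{n-1}-s_n)+O(s_n^2))$.

Put $\mathcal D_1=\{z_1\}$ and $\mathcal D_n=\{z_n,y_{n-1}\}$ for $n\ge2$. By (5.8), for small $\varepsilon$,
$$|a(\alpha)-v_n(\alpha)|\le2hs_n\ell_n,\quad\forall a\in\mathcal D_n,\ \alpha\in[0,1]. \tag{5.11}$$

*Step 2: the space.* Call a pair $m<n$ *near* if $\ell_n\le e\ell_m$. Each index belongs to finitely many near pairs, and $s_m\to0$. Hence, for each $l\ge1$, there is $L_l\ge1$ such that $t_n-t_m\le L_l$ for all near pairs with $\max\{s_m,s_n\}>h2^{-l}$.

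The function $|e^{it\alpha}-1|^2/\min\{t,1\}^2$ extends continuously to $(\alpha,t)\in[0,1]\times[0,L_l]$. Its integral over $\alpha$ is $2(1-t^{-1}\sin t)/\min\{t,1\}^2$, which exceeds $0.3$. Its Riemann sums converge uniformly in $t$. So, for large $N_l$, the uniform probability measure $\mu_l$ on $\{j/N_l:0\le j<N_l\}$ satisfies
$$\int|e^{it\alpha}-1|^2d\mu_l\ge\tfrac14\min\{t,1\}^2,\quad0\le t\le L_l.$$
Let $\mu=\sum_{l\ge1}3\cdot4^{-l}\mu_l$. This is an atomic probability measure with an atom at $0$. Let $H=L^2(\mu;\mathbb C)$, regarded as a real Hilbert space. Then
$$\chi(t):=\|e^{it\alpha}-1\|\ge2^{-l-1}\min\{t,1\},\quad0\le t\le L_l. \tag{5.12}$$
Since $\chi(t)\le t\|\alpha\|$, the case $l=1$ gives $\|\alpha\|\ge1/4$, whatever the value of $\varepsilon$.

*Step 3: separation.* We claim that
$$|s_n-s_m|\le32h\,\frac{\|a-b\|}{\max\{\|a\|,\|b\|\}},\quad\forall a\in\mathcal D_m,\ b\in\mathcal D_n. \tag{5.13}$$
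We may assume $m<n$. By (5.11), the denominator is at most $2\ell_n$. If the pair is not near, then $\|a-b\|\ge(1-e^{-1}-4h^2)\ell_n\ge\ell_n/2$, and (5.13) follows from $|s_n-s_m|\le h$.

For a near pair, put $t=t_n-t_m=s_{m+1}+\dots+s_n$ and $s^*=\max\{s_m,s_n\}$.

- If $t\le1$, then (5.8) gives $|s_n-s_m|\le ht$ and $s^*\le2t$, while $\chi(t)\ge t/4$.
- If $t>1$, choose $l\ge1$ with $h2^{-l}<s^*\le h2^{1-l}$. Then $t\le L_l$, and (5.12) gives $s^*\le4h\chi(t)$.

In both cases $|s_n-s_m|\le4h\chi(t)$ and $s^*\le8\chi(t)$. Also
$$\|v_n-v_m\|^2=(\ell_n-\ell_m)^2+\ell_n\ell_m\chi(t)^2.$$
Hence (5.11) yields
$$\|a-b\|\ge(e^{-1/2}-32h)\ell_n\chi(t)\ge\tfrac14\ell_n\chi(t),$$
which proves (5.13).

*Step 4: the problem.* We use a variant of McShane's extension formula [13]. For $m\ge1$ and $a\in\mathcal D_m$, put
$$\phi_a(x)=\min\Big\{16h,\ s_m+32h\frac{\|x-a\|}{\|a\|}\Big\},\qquad\phi=\inf_a\phi_a.$$
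By (5.13), $\phi=s_n$ on $\mathcal D_n$. We have $\phi_a(x)=16h$ unless $\|x-a\|<\|a\|/2$. For fixed $x$, this inequality holds for only finitely many $a$, so $\phi(x)>0$.

Let $\|x\|\le\|y\|$. If $\phi_a(x)\ne\phi_a(y)$, then $\|x\|\le\frac32\|a\|$. Thus $\|x\|\,|\phi_a(x)-\phi_a(y)|\le48h\|x-y\|$ for every $a$, and the same bound holds for $\phi$. Define $Ax=i\alpha x$ and $Bx=-\phi(x)Ax$. The operator $A$ is skew and $\|A\|\le1$, so
$$\|Bx-By\|\le\phi(y)\|x-y\|+\|x\|\,|\phi(x)-\phi(y)|\le64h\|x-y\|\le\nu\|x-y\|.$$
The bifunction (5.1) is $g(x,y)=-\tau_1^{-1}\phi(x)\langle Ax,y\rangle$. It is pseudomonotone because $\phi>0$ and $A$ is skew. Let
$$C=\{x\in H:|x(\alpha)|\le2\operatorname{Re}x(0)\text{ for every atom }\alpha\text{ of }\mu\}.$$
This set is closed and convex. It contains $0$, and by (5.11) it contains every $y_m$. A weakly convergent sequence in $C$ converges at every atom and is uniformly bounded. By dominated convergence it converges in norm. Hence Condition A(2) follows from the continuity of $g$. Finally, $0\in\Omega$.

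Since $\phi(z_m)=s_m$, we have $z_m-Bz_m=y_m\in C$, and so $C_m=H$. Since $\phi(y_m)=s_{m+1}$, we have $z_m-By_m=M_mz_m$. Thus the sequences (5.9) satisfy (5.2).

*Step 5: the mappings $T_m$.* It remains to realize (1.2). If $z_m=x_m$, as is the case for $m=1$, take $T_m=0$. Otherwise, (5.10) and $\|\alpha\|\ge1/4$ give, for small $\varepsilon$,
$$0<\|z_m-x_m\|\le\tfrac12c_m\|d_m\|\le\tfrac12(\gamma_m+\theta_m)\|d_m\|.$$
Identify a real plane through $0$ containing $d_m$ and $z_m-x_m$ isometrically with $\mathbb C$. Then $z_m-x_m=\omega d_m$ with $0<|\omega|\le(\gamma_m+\theta_m)/2$. The roots of
$$\omega X^2-(\gamma_m+\theta_m)X-\gamma_m\theta_m=0$$
have a sum of modulus at least 2, so one root $X$ satisfies $|X|\ge1$. Let $T_m$ be the orthogonal projection onto this plane, followed by multiplication by $1/X$ in the plane. It is linear and nonexpansive, and the right side of (3.2) equals
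$$\big((\gamma_m+\theta_m)X^{-1}+\gamma_m\theta_mX^{-2}\big)d_m=\omega d_m.$$
So Algorithm 3.1 generates (5.9), and $\|x_n\|=\ell_n(1+O(s_n^2))\to\infty$. □

**Corollary 5.2.** *Fix the parameters of Algorithm 3.1, with $\{\beta_m\}\subset(0,1)$ and $\limsup\beta_m<1$. The iterates converge weakly to a point of $\Omega$ for every Hilbert space, all data satisfying Condition A and all starting points if and only if*
$$\sum_{m=1}^\infty(\gamma_m^2+\theta_m^2)<\infty\qquad\text{and}\qquad\sum_{m=1}^\infty\beta_m=\infty.$$

*Proof.* Sufficiency is Corollary 4.1(a), and the first condition is necessary by Theorem 5.2. For the second, take $H=C=\mathbb R$, $g=0$, $S=T_m=0$ and $x_1=1$. Then $\Omega=\{0\}$ and $x_{m+1}=\prod_{j\le m}(1-\beta_j)$. This product has a positive limit if $\sum\beta_m<\infty$. □

## 6. Conclusions

Under Conditions A and B, the inertia that the method tolerates depends on the mappings in its inertial terms. For arbitrary nonexpansive mappings, square summability of the parameters is the exact condition. A fixed sequentially weakly continuous mapping supports one small constant inertial step precisely when it is a gradient. A second small constant step is safe for linear self-adjoint mappings, but not for all gradients.

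We do not claim that the constant $\kappa^*$ is optimal, and we have not determined whether weak continuity can be removed from Theorem 4.1(iii). The example in Theorem 5.2 uses an infinite-dimensional space and mappings that vary with $m$, so weaker conditions may suffice for narrower classes of problems.
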